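# Adaptively weighted kernel regression with asymmetric errors: a staircase of efficiency bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernel estimation of a $\beta$-smooth regression function on $\mathbb R^d$ in a location–scale model. The errors need not be symmetric, and the scale function has Hölder smoothness $\gamma>0$. For errors with mean zero, finite variance and a density bounded near zero, we construct an adaptively weighted estimator that does not use the error law. At bandwidths of the rate-optimal order it is asymptotically normal, with the usual bias and a variance factor $V_J$, where the integer $J$ is chosen from $\beta$, $\gamma$ and $d$. This factor never exceeds that of least squares, and it is the inverse Fisher information when the errors are symmetric. For sufficiently regular error densities we prove a matching local asymptotic minimax bound among estimators with the same bias. With $\theta=d\beta/(2\beta+d)$, the bounds match when $\gamma<\beta$, $\theta/\gamma\notin\{2,3,\dots\}$, and either $\gamma\le1$ or $\theta<2$. The optimal variance is therefore a step function of $\gamma$. For a class of asymmetric densities it has infinitely many jumps.

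**Keywords:** nonparametric regression; heteroscedasticity; asymmetric errors; efficiency bound

## 1. Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent observations from the model

$$Y=m(X)+\sigma(X)\epsilon, \tag{1}$$

where $X\in\mathbb R^d$ and the error $\epsilon$ is independent of $X$, with mean zero and density $f$. The functions $m$, $\sigma$ and $f$ are unknown, and the aim is to estimate $m$ at a point $x_0$.

The asymptotic variance of local polynomial least squares (LS) is proportional to $E\epsilon^2$ (Fan and Gijbels 1996), and other criteria can reduce it without changing the bias. Kai, Li, and Zou (2010) combined several quantile losses. For symmetric $f$ and smooth $\sigma$, Zheng, Gallagher, and Kulasekera (2013) added the squared loss and estimated the weights. They proved asymptotic normality with the smallest variance available from nonnegative weights on a fixed set of losses. Sun, Gai, and Lin (2013) treated asymmetric errors, and Zhao and Xiao (2014) studied optimal combinations of many quantiles. Linton and Xiao (2007) estimated the score and matched the local likelihood estimator, whose variance factor is the inverse Fisher information $1/I(f)$. Young, Shah, and Samworth (2026) recently attained this factor without symmetry or independence of errors and covariates, assuming smoothness of the data-generating distribution and a consistent conditional score estimator.

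These results do not give the best variance when the errors are asymmetric and $\sigma$ is less smooth than $m$. Earlier work suggests that the smoothness of $\sigma$ hardly matters. It leaves the minimax rate unchanged in broad settings (Zhao and Yang 2023), and under normal errors it is not needed even for the sharp minimax constant (Efromovich 2013).

In this paper, we show that it does govern the constant, and we find the dependence. Let $m$ and $\log\sigma$ have Hölder smoothness $\beta$ and $\gamma$, take a bandwidth of order $n^{-1/(2\beta+d)}$, and put

$$\theta=\frac{d\beta}{2\beta+d},\qquad J(\gamma)=\max\{1,\lfloor\theta/\gamma\rfloor\}.$$

Let $S_0=-f'/f$, and let $S_l$ be the $l$th derivative of $e^{-t}f(e^{-t}y)$ at $t=0$, divided by $f(y)$. For sufficiently regular $f$ with finite variance, the optimal variance factor among estimators with the usual bias is

$$V_J=\Big\{\min_{c}E\Big(S_0-\sum_{l=1}^Jc_lS_l\Big)^2\Big\}^{-1},\qquad J=J(\gamma). \tag{2}$$

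This holds if $\gamma<\beta$, $\theta/\gamma\notin\{2,3,\dots\}$, and either $\gamma\le1$ or $\theta<2$. The last condition is automatic when $d\le4$ or $\beta\le2$. For local linear fitting with $d=1$ and $\beta=2$, the factor is $V_1$ for $1/5<\gamma<2$, $V_2$ for $2/15<\gamma<1/5$, $V_3$ for $1/10<\gamma<2/15$, and so on.

The thresholds have a simple origin. Between neighbouring design points the scale can change by $n^{-\gamma/d}$, so the errors resemble a scale mixture. The $l$th moment of the mixing law has size $n^{-l\gamma/d}$. When $l\gamma<\theta$, it can hide part of a shift in $m$ of size $n^{-\theta/d}$.

The upper bound needs no smoothness of $f$. It removes the symmetry assumption from the finite-variance limit theorems of Zheng et al. (2013) and allows any $\gamma>0$. In their symmetric setting it lowers the variance factor to $1/I(f)$. We do not treat errors with infinite variance.

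Several ingredients come from earlier work. The value $V_1$ is the classical bound for location with unknown scale (Bickel, Klaassen, Ritov, and Wellner 1993). Higher-order scores go back to Bhattacharyya (1946). Projection on them was used by Waterman and Lindsay (1996), and higher-order orthogonality by Mackey, Syrgkanis, and Zadik (2018). We remove bias by U-statistics, in the spirit of Robins, Li, Tchetgen, and van der Vaart (2008). We cross-fit as in Schick (1986) and recentre on a wider window as in Young et al. (2026). Moment-matching priors appear in Lepski, Nemirovski, and Spokoiny (1999) and, for variance estimation, in Wang, Brown, Cai, and Levine (2008). To our knowledge, the thresholds, the bounds with $J\ge2$ in model (1), and their attainment with $f$ unknown are new.

## 2. The adaptively weighted estimator

We first fix notation. Let $K$ be a kernel on $[-1,1]^d$, $h$ a bandwidth and $p\ge\lceil\beta\rceil-1$ an integer. Write

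$$\delta=(nh^d)^{-1/2},\qquad u_i=\frac{X_i-x_0}{h},\qquad m_h=\int K(u)\,m(x_0+hu)\,du .$$

When $K$ is the equivalent kernel of a local polynomial fit, $m_h-m(x_0)$ is the familiar leading bias.

Where earlier methods combine quantile losses, we combine one-sided powers. For a dyadic rational $a\in[1/4,1/2]$ and $\nu=(a,\pm)$, set $a_\nu=a$ and

$$\varphi_\nu(y)=\max(\pm y,0)^a,\qquad \mu_\nu=E\varphi_\nu(\epsilon),\qquad \rho_\nu=E\varphi_\nu'(\epsilon)/\mu_\nu .$$

Their advantage is that, for any set $B$,

$$\log E[\varphi_\nu(\sigma(X)\epsilon)\mid X\in B]=\log\mu_\nu+\kappa_B(a_\nu),$$

where $\kappa_B$ is the cumulant generating function of $\log\sigma(X)$ given $X\in B$. Hence weights satisfying

$$\sum_\nu\lambda_\nu a_\nu^l=0,\qquad l=1,\dots,J, \tag{3}$$

cancel the first $J$ cumulants in every set $B$. These constraints do not involve $f$.

For finitely supported $\lambda$, let $\psi_\lambda=\sum_\nu\lambda_\nu(\varphi_\nu/\mu_\nu-1)$ and define

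$$V_J=\inf\{E\psi_\lambda(\epsilon)^2:\ \lambda^{\rm T}\rho=1\text{ and (3) holds}\}. \tag{4}$$

Proposition 3.1 shows that this agrees with (2) for regular $f$. The admissible $\psi_\lambda$ form an affine set, which is nonempty because $\rho_{(a,+)}>0>\rho_{(a,-)}$. Let $\psi_J$ be the element of least norm in its closure in $L^2(f)$. Then $E\psi_J=0$ and $E\psi_J^2=V_J$.

Put $N=\lceil\exp\sqrt{\log n}\,\rceil$. The inner window is $\mathcal W_0=x_0+[-h,h]^d$. The outer window $\mathcal W_1$ is the concentric cube made of $(2N+1)^d$ translates of $\mathcal W_0$. Cut each translate into $G^d$ equal cubes, called cells, with $G=\lfloor(nh^d/N)^{1/d}\rfloor$. Fix integers $J\ge1$ and $M\ge4$, and split the sample into halves.

*Step 1.* From the first half, fit a polynomial of degree $p$ by LS on each translate. Call the fit $\tilde m$, and put $R_i=Y_i-\tilde m(X_i)$ for the observations of both halves in $\mathcal W_1$.

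*Step 2.* Use the exponents whose denominators are at most $\log n$. With averages over the first-half observations in $\mathcal W_0$, and $v_n=\delta^{1/8}$, put

$$\hat\mu_\nu=\operatorname{ave}\varphi_\nu(R_i),\qquad \hat\rho_\nu=\frac{\operatorname{ave}\{\varphi_\nu(R_i+v_n)-\varphi_\nu(R_i)\}}{v_n\hat\mu_\nu}.$$

Let $\hat\Sigma$ be the empirical covariance matrix of $(\varphi_\nu(R_i)/\hat\mu_\nu)_\nu$ over the same observations. Choose $\hat\lambda$ to minimise $\lambda^{\rm T}\hat\Sigma\lambda$ subject to (3), $\lambda^{\rm T}\hat\rho=1$ and $\|\lambda\|_1\le\log n$.

*Step 3.* For the $n_B$ second-half observations in a cell $B$, put $z_{i\nu}=\varphi_\nu(R_i)/\hat\mu_\nu-1$. Let $U_{B\nu j}$ be the average of $z_{i_1\nu}\cdots z_{i_j\nu}$ over distinct indices, and let $\bar R_B$ be the mean residual. Define

$$L_{B\nu}=\sum_{j=1}^M\frac{(-1)^{j-1}}jU_{B\nu j},\qquad \Psi_B=\sum_\nu\hat\lambda_\nu L_{B\nu}.$$

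*Step 4.* With $k_B=h^{-d}\int_BK((x-x_0)/h)\,dx$, compute

$$\hat m_1=\tilde m(x_0)+\sum_{B\subset\mathcal W_0}k_B\Psi_B-\operatorname*{ave}_{B\subset\mathcal W_1}(\Psi_B-\bar R_B). \tag{5}$$

*Step 5.* Exchange the halves to obtain $\hat m_2$, and set $\hat m_J=(\hat m_1+\hat m_2)/2$.

If any step is undefined, an event whose probability tends to zero, set $\hat m_J=0$.

## 3. Asymptotic properties

We list the conditions and then give the limit distribution, the lower bound and the shape of the staircase. Proofs are in the Appendix.

### 3.1. Regularity conditions

On a fixed cube centred at $x_0$, let $\|\cdot\|_s$ be the Hölder norm of order $s$. It controls the derivatives up to order $\lceil s\rceil-1$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the highest ones. Write $\gamma'=\min(\gamma,1)$.

(A) $\|m\|_\beta\le L$ and $\|\log\sigma\|_\gamma\le L$, where $\beta,\gamma>0$.

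(B) $E\epsilon=0$, $E\epsilon^2<\infty$, and $f$ is bounded in a neighbourhood of $0$.

(C) $X$ has a density $g$ that is continuous and positive at $x_0$.

(D) $K$ is continuous on $[-1,1]^d$ and zero elsewhere, and $\int KP=P(0)$ for polynomials $P$ of degree at most $p$. The sequence $nh^{2\beta+d}$ is bounded away from $0$ and $\infty$.

Under (D), $\delta\asymp h^\beta\asymp n^{-\theta/d}$. The lower bound and formula (2) need one more condition. Put $f_{s,t}(y)=e^{-t}f(e^{-t}(y-s))$.

(E$_J$) $f$ is positive and $J+1$ times continuously differentiable. There is a function $F$ with $\int F^2/f<\infty$ such that $|\partial_s^i\partial_t^lf_{s,t}|\le F$ for $0\le i+l\le J+1$ and all $(s,t)$ near $(0,0)$.

This holds for every $J$ if $f$ is a finite normal mixture, or if $f\propto e^{-Q}$ with $Q$ a polynomial.

### 3.2. Asymptotic normality

**Theorem 3.1.** *Assume (A)–(D), and let $(J+1)\gamma'>\theta$ and $M\ge\max(4,\beta/\gamma')$. Then*

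$$\hat m_J-m_h=\frac{\sigma(x_0)}{nh^dg(x_0)}\sum_{i=1}^nK(u_i)\psi_J(\epsilon_i)+o_p(\delta).$$

*Consequently*

$$\frac{\sqrt{nh^d}\,(\hat m_J-m_h)}{\sigma(x_0)}\xrightarrow{L}N\Big(0,\frac{V_J\int K^2}{g(x_0)}\Big).$$

*Also $\hat\lambda^{\rm T}\hat\Sigma\hat\lambda=\sigma^2(x_0)V_J+o_p(1)$. For fixed $f$ and $g$, these statements are uniform over $m$ and $\sigma$ satisfying (A).*

The next result identifies the variance. As usual, $I(f)=\int f'^2/f$ if $f$ has an absolutely continuous version, and $I(f)=\infty$ otherwise.

**Proposition 3.1.** *Assume (B).*

(a) *$V_1\le V_2\le\dots\le E\epsilon^2$.*

(b) *If $f$ is symmetric, then $V_J=1/I(f)$ for every $J$, with $1/\infty=0$.*

(c) *Under (E$_J$), $V_J$ is positive and is given by (2).*

**Corollary 3.1.** *In Theorem 3.1 let $d=p=1$ and $\beta=2$, and let $m$ be fixed and twice continuously differentiable. Then*

$$\sqrt{nh}\Big[\hat m_J-m(x_0)-\frac{h^2m''(x_0)}2\int u^2K\Big]\xrightarrow{L}N\Big(0,\frac{\sigma^2(x_0)V_J\int K^2}{g(x_0)}\Big).$$

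*If $f$ is symmetric and continuous, this variance is at most that in Corollary 3.1 of Zheng et al. (2013), for any number of quantiles and any weights.*

### 3.3. A matching lower bound

Fix $m_0$ and $\sigma_0$ with $\|m_0\|_\beta$ and $\|\log\sigma_0\|_\gamma$ finite, and let

$$\mathcal U(L,\eta)=\{(m,\sigma):\|m-m_0\|_\beta\le L,\ \|\log(\sigma/\sigma_0)\|_\gamma\le\eta\}.$$

Let $\ell$ be a bounded continuous even loss function that is nondecreasing on $[0,\infty)$. For a sequence of estimators $T=(T_n)$, define

$$\mathcal R_n(T,L,\eta)=\sup_{\mathcal U(L,\eta)}E\,\ell\big(\sqrt{nh^d}\,(T_n-m_h)\big).$$

Centring at $m_h$ compares estimators that have the same bias. Let $Z_J\sim N(0,\sigma_0^2(x_0)V_J\int K^2/g(x_0))$.

**Theorem 3.2.** *Assume (B)–(D) and (E$_J$). Suppose that $J=1$ and $\gamma<\beta$, or that $J\ge2$ and $J\gamma<\theta$. Then for every $\eta>0$ and every sequence $T$, even one that uses $f$, $g$, $m_0$ and $\sigma_0$,*

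$$\lim_{L\to\infty}\liminf_{n\to\infty}\mathcal R_n(T,L,\eta)\ge E\ell(Z_J).$$

**Corollary 3.2.** *Let $\gamma<\beta$ and $\theta/\gamma\notin\{2,3,\dots\}$, and suppose that $\gamma\le1$ or $\theta<2$. Take $J=J(\gamma)$ and $M\ge\max(4,\beta/\gamma')$, and assume (B)–(D) and (E$_J$). Then the bound of Theorem 3.2 holds, and $\hat m_J$ attains it:*

$$\lim_{\eta\to0}\lim_{L\to\infty}\limsup_{n\to\infty}\mathcal R_n(\hat m_J,L,\eta)=E\ell(Z_J).$$

Thus nothing is lost by not knowing $f$. The gap between $V_J$ and $1/I(f)$ is due to the unknown scale function alone.

### 3.4. The steps of the staircase

For symmetric errors all the $V_J$ coincide. Asymmetry can change this completely.

**Proposition 3.2.** *Let $f\propto e^{-Q}$ have mean zero, where $Q$ is a polynomial that is not even. Then $V_{J+1}>V_J$ for infinitely many $J$.*

**Example 3.1.** The first two steps can both be strict. Take $Q(y)=y^4/4+\alpha y^3/3+\kappa y$, where $\kappa=\kappa(\alpha)$ makes the mean zero. Then $S_0=Q'$ and $S_1=yQ'-1$. For $l\ge1$ we have $E[\epsilon^jS_l]=j^lE\epsilon^j$.

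At $\alpha=0$, $E\epsilon^4=1$ and $v=E\epsilon^2<1$. Differentiating $E\epsilon=0$ in $\alpha$ gives $\kappa=-\alpha/(3v)+O(\alpha^2)$. The identity $EQ'(\epsilon)=0$ then gives $E\epsilon^3=\alpha\{1/(3v)-v\}+O(\alpha^2)$. With $c_1=ES_0S_1/ES_1^2$ and $ES_1S_2/ES_1^2=4+O(\alpha)$, it follows that

$$ES_0S_1=\alpha(v^{-1}-v)+O(\alpha^2),\qquad E(S_0-c_1S_1)S_2=-\alpha(v^{-1}+v)+O(\alpha^2).$$

Hence $1/I(f)<V_1<V_2$ for all small $\alpha\ne0$.

### 3.5. Choice of the bandwidth and of $J$

In Corollary 3.1, suppose that $V_J>0$ and $m''(x_0)\int u^2K\ne0$. The bandwidth minimising squared bias plus asymptotic variance is then $(V_J/E\epsilon^2)^{1/5}$ times the LS bandwidth. The minimum is $(V_J/E\epsilon^2)^{4/5}$ times the LS minimum.

Only a lower bound on $\gamma$ is needed to choose $J$ and $M$. A value of $J$ larger than necessary keeps Theorem 3.1 valid, and the variance still does not exceed that of LS.

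## 4. Conclusion

With asymmetric errors, the variance that adaptive weighting can reach depends on the smoothness of the scale function. Each time $\gamma$ falls below a threshold $\theta/J$, $J\ge2$, one more scale derivative must be projected out of the location score. Linear constraints on the weights perform this projection without knowledge of the error density.

We have not determined the constant at the thresholds themselves, or when both $\gamma>1$ and $\theta\ge2$. Data-driven choices of $J$ and $h$, and the finite-sample behaviour of the estimator, also remain to be studied.

## References

Bhattacharyya, A. (1946), 'On Some Analogues of the Amount of Information and Their Use in Statistical Estimation', *Sankhyā*, 8, 1–14.

Bickel, P.J., Klaassen, C.A.J., Ritov, Y., and Wellner, J.A. (1993), *Efficient and Adaptive Estimation for Semiparametric Models*, Baltimore: Johns Hopkins University Press.

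Efromovich, S. (2013), 'Nonparametric Regression with the Scale Depending on Auxiliary Variable', *The Annals of Statistics*, 41, 1542–1568.

Fan, J., and Gijbels, I. (1996), *Local Polynomial Modelling and its Applications*, London: Chapman and Hall.

Kai, B., Li, R., and Zou, H. (2010), 'Local Composite Quantile Regression Smoothing: An Efficient and Safe Alternative to Local Polynomial Regression', *Journal of the Royal Statistical Society Series B*, 72, 49–69.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999), 'On Estimation of the $L_r$ Norm of a Regression Function', *Probability Theory and Related Fields*, 113, 221–253.

Linton, O., and Xiao, Z. (2007), 'A Nonparametric Regression Estimator that Adapts to Error Distribution of Unknown Form', *Econometric Theory*, 23, 371–413.

Mackey, L., Syrgkanis, V., and Zadik, I. (2018), 'Orthogonal Machine Learning: Power and Limitations', in *Proceedings of the 35th International Conference on Machine Learning*.

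Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008), 'Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals', *IMS Collections*, 2, 335–421.

Schick, A. (1986), 'On Asymptotically Efficient Estimation in Semiparametric Models', *The Annals of Statistics*, 14, 1139–1151.

Sun, J., Gai, Y., and Lin, L. (2013), 'Weighted Local Linear Composite Quantile Estimation for the Case of General Error Distributions', *Journal of Statistical Planning and Inference*, 143, 1049–1063.

van der Vaart, A.W., and Wellner, J.A. (1996), *Weak Convergence and Empirical Processes*, New York: Springer.

Wang, L., Brown, L.D., Cai, T.T., and Levine, M. (2008), 'Effect of Mean on Variance Function Estimation in Nonparametric Regression', *The Annals of Statistics*, 36, 646–664.

Waterman, R.P., and Lindsay, B.G. (1996), 'Projected Score Methods for Approximating Conditional Scores', *Biometrika*, 83, 1–13.

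Young, E.H., Shah, R.D., and Samworth, R.J. (2026), 'Outrigger Local Polynomial Regression', arXiv:2603.11282.

Zhao, B., and Yang, Y. (2023), 'Minimax Rates of Convergence for Nonparametric Location-Scale Models', arXiv:2307.01399.

Zhao, Z., and Xiao, Z. (2014), 'Efficient Regressions via Optimally Combining Quantile Information', *Econometric Theory*, 30, 1272–1314.

Zheng, Q., Gallagher, C., and Kulasekera, K.B. (2013), 'Adaptively Weighted Kernel Regression', *Journal of Nonparametric Statistics*, doi:10.1080/10485252.2013.813511.

## Appendix

The constants $C,c>0$ may change from line to line. They are uniform in $\nu$, in the cell, and in $(m,\sigma)$ satisfying (A). Since $N=n^{o(1)}$, powers of $N$ and $\log n$ can be absorbed into a factor $n^{-c}$. Also, $N$ grows faster than any power of $\log n$. We abbreviate $a=a_\nu$ and $\sigma_*=\sigma(x_0)$.

**Lemma A.1.** *Under (B), the quantities $\mu_\nu$, $1/\mu_\nu$ and $\rho_\nu$ are bounded. For $s$ in a compact subset of $(0,\infty)$ and $v\to0$,*

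$$E\varphi_\nu(s\epsilon+v)=s^a\mu_\nu(1+\rho_\nu v/s)+O(|v|^{5/4}).$$

*Proof.* Boundedness follows from (B), because both signs of $\epsilon$ have positive probability. By homogeneity we may take $s=1$. Choose $y_0>0$ such that $f$ is bounded on $[-y_0,y_0]$.

The remainder $\varphi_\nu(y+v)-\varphi_\nu(y)-v\varphi_\nu'(y)$ is $O(v^2)$ for $|y|>y_0$. By scaling, the Lebesgue integral of its absolute value is $|v|^{1+a}$ times the value at $v=\pm1$. That value is bounded, since $|y|^{a-1}$ is integrable at zero and $|y|^{a-2}$ at infinity. ∎

Put $\Delta=m-\tilde m$ and $e_n=(Nh)^{\gamma'}+(N^d\delta)^{1/4}$.

**Lemma A.2.** *Under (A)–(D), $\sup_{\mathcal W_0}|\Delta|=O_p(\delta)$. With probability tending to one,*

$$\sup_{\mathcal W_1}|\Delta|\le N^d\delta,\qquad \max_\nu|\hat\mu_\nu-\sigma_*^a\mu_\nu|\le Ce_n,\qquad |\hat\lambda^{\rm T}\rho/\sigma_*-1|\le n^{-c}. \tag{A1}$$

*Moreover $\hat\lambda^{\rm T}\hat\Sigma\hat\lambda=\sigma_*^2V_J+o_p(1)$ and $\int(\psi_{\hat\lambda}-\sigma_*\psi_J)^2f=o_p(1)$.*

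*Proof.* By Bernstein's inequality, with probability tending to one, every translate contains of order $nh^d$ first-half points and has a rescaled Gram matrix with eigenvalues bounded below. Given such a design, the LS fit on each translate satisfies $E\sup|\Delta|^2\le C(h^{2\beta}+\delta^2)\le C\delta^2$. Markov's inequality gives both claims about $\Delta$.

For small $|v|$ we have $|\varphi_\nu(y+v)-\varphi_\nu(y)|\le|v|^{1/4}$. Hence, on $\mathcal W_1$,

$$|\varphi_\nu(R_i)-\sigma_*^a\varphi_\nu(\epsilon_i)|\le Ce_n(1+|\epsilon_i|^{1/2}). \tag{A2}$$

Each $\varphi_\nu(\epsilon)$, and each product of two of them, has bounded variance. There are $O(\log n)$ indices. Chebyshev's inequality and a union bound therefore give the claim about $\hat\mu_\nu$. They also give $\max|\hat\Sigma-\Sigma|\le Ce_n$, where $\Sigma$ is the covariance matrix of $(\varphi_\nu(\epsilon)/\mu_\nu)_\nu$.

In the numerator of $\hat\rho_\nu$, replacing $R_i$ by $\sigma(X_i)\epsilon_i$ costs at most $2(N^d\delta)^{1/4}$. The sampling error is at most $C\delta\log n$. Lemma A.1 now shows that, with probability tending to one,

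$$\max_\nu|\hat\rho_\nu-\rho_\nu/\sigma_*|\le C\big\{(N^d\delta)^{1/4}/v_n+v_n^{1/4}+e_n\big\}\le n^{-c}.$$

Fix $\lambda$ admissible in (4). With probability tending to one, $\lambda/(\lambda^{\rm T}\hat\rho)$ is feasible in Step 2. Thus $\hat\lambda$ exists, and

$$\hat\lambda^{\rm T}\hat\Sigma\hat\lambda\le\sigma_*^2E\psi_\lambda^2+o_p(1).$$

Since $\|\hat\lambda\|_1\le\log n$, we obtain the last part of (A1), and also $\hat\lambda^{\rm T}(\hat\Sigma-\Sigma)\hat\lambda=o_p(1)$.

The vector $\tilde\lambda=\hat\lambda/(\hat\lambda^{\rm T}\rho)$ is admissible in (4), and $\lambda$ was arbitrary. Hence $V_J\le\int\psi_{\tilde\lambda}^2f\le V_J+o_p(1)$. Finally, by Pythagoras' theorem, $\int(\psi_{\tilde\lambda}-\psi_J)^2f=\int\psi_{\tilde\lambda}^2f-V_J$. ∎

*Proof of Theorem 3.1.* Condition on the first half and on the cell labels of the second half, and denote this information by $\mathcal F$. Given $\mathcal F$, different cells are independent. The observations within a cell $B$ are independent and identically distributed, and we write $E_B$ for their expectation.

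We work on the event (A1). By Bernstein's inequality we may also assume that, uniformly in $B$,

$$n_B=(1+o(1))\,ng(x_0)|B|/2\asymp N.$$

*The conditional mean.* Put $\bar z=E_Bz_{i\nu}$ and $\Delta_B=E_B\Delta(X)$. By (A1) and (A2), $|\bar z|\le Ce_n$. The conditions on $M$ give $e_n^{M+1}\le\delta n^{-c}$. Since $E(U_{B\nu j}\mid\mathcal F)=\bar z^j$,

$$E(L_{B\nu}\mid\mathcal F)=\log(1+\bar z)+O(\delta n^{-c}).$$

Lemma A.1 gives

$$\hat\mu_\nu(1+\bar z)=\mu_\nu\{E_B\sigma^a+\rho_\nu E_B(\sigma^{a-1}\Delta)\}+O\big((N^d\delta)^{5/4}\big).$$

On $\mathcal W_1$ we have $\sigma=\sigma_*+O(e_n)$. Taking logarithms yields

$$E(L_{B\nu}\mid\mathcal F)=\log(\mu_\nu/\hat\mu_\nu)+\kappa_B(a_\nu)+\rho_\nu\Delta_B/\sigma_*+O(\delta n^{-c}). \tag{A3}$$

On $B$, the range of $\log\sigma$ has length at most $r_n=C(N/n)^{\gamma'/d}$. The derivative $\kappa_B^{(J+1)}(a)$ is a cumulant of order $J+1\ge2$ of a tilted law on this range, so it is $O(r_n^{J+1})$. Expand $\kappa_B$ at zero, where it vanishes, and use (3). This gives

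$$\Big|\sum_\nu\hat\lambda_\nu\kappa_B(a_\nu)\Big|\le Cr_n^{J+1}\log n\le\delta n^{-c},$$

because $(J+1)\gamma'>\theta$. Summing (A3) with the weights $\hat\lambda_\nu$ and using (A1), we find

$$E(\Psi_B\mid\mathcal F)=A+\Delta_B+O(\delta n^{-c}), \tag{A4}$$

where $A=\sum_\nu\hat\lambda_\nu\log(\mu_\nu/\hat\mu_\nu)$ is the same for all cells.

*The fluctuation.* Put $\zeta_i=z_{i\nu}-\bar z$. Let $U_s^0$ be the average of products of $s$ of these variables with distinct indices, and let $U_0^0=1$. Then

$$U_{B\nu j}=\sum_{s=0}^j\binom js\bar z^{\,j-s}U_s^0,\qquad \operatorname{Var}(U_s^0\mid\mathcal F)=\frac{(E_B\zeta_i^2)^s}{\binom{n_B}s}\quad(s\ge1).$$

So $L_{B\nu}-E(L_{B\nu}\mid\mathcal F)$ equals $U_1^0$ plus a centred term with variance at most $C(e_n^2/n_B+n_B^{-2})$. By (A1) and (A2), the centred variable $\zeta_i-\{\varphi_\nu(\epsilon_i)/\mu_\nu-1\}$ has variance $O(e_n^2)$. Therefore

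$$\Psi_B-E(\Psi_B\mid\mathcal F)=\frac1{n_B}\sum_{i:X_i\in B}\psi_{\hat\lambda}(\epsilon_i)+r_B, \tag{A5}$$

where the $r_B$ are conditionally independent and centred, with variances at most $C(\log n)^2/N^2$.

*The outer average.* We have $E(\bar R_B\mid\mathcal F)=\Delta_B$. By (A4), the last average in (5) has conditional mean $A+o(\delta)$. It runs over order $N^dG^d$ cells, each contributing a term with variance $O((\log n)^2/N)$. Its conditional variance is thus $O(\delta^2(\log n)^2/N^d)$, and it equals $A+o_p(\delta)$.

*The inner sum.* Here $\sum k_B=1$ and $|k_B|\le CG^{-d}$. Hence $A$ cancels in (5). The sum $\sum k_Br_B$ has conditional variance $O(\delta^2(\log n)^2/N)$, so it is $o_p(\delta)$.

By (C), (D) and $\sup_{\mathcal W_0}|\Delta|=O_p(\delta)$,

$$\sum_Bk_B\Delta_B=\int K(u)\Delta(x_0+hu)\,du+o_p(\delta)=m_h-\tilde m(x_0)+o_p(\delta).$$

The second equality holds because $\tilde m$ is a polynomial on $\mathcal W_0$.

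Finally, $k_B/n_B=2\{K(u_i)+o(1)\}/(nh^dg(x_0))$ uniformly for $X_i\in B\subset\mathcal W_0$. Condition on the first half and on all covariates. Lemma A.2 and Chebyshev's inequality allow us to replace $\psi_{\hat\lambda}$ by $\sigma_*\psi_J$ and to drop this $o(1)$. Thus

$$\hat m_1=m_h+\frac{2\sigma_*}{nh^dg(x_0)}\sum_{i\in\text{second half}}K(u_i)\psi_J(\epsilon_i)+o_p(\delta).$$

Averaging with the same expansion for $\hat m_2$ proves the first assertion. Since $\psi_J\in L^2(f)$ is fixed and $K$ is bounded, Lindeberg's theorem gives the second. The third is part of Lemma A.2. ∎

*Proof of Proposition 3.1.* We use uniqueness of Mellin transforms in the following form. Suppose that $\int_0^\infty y^aq(y)\,dy$ converges absolutely for $0<\operatorname{Re}a<1$ and vanishes at the dyadic $a\in[1/4,1/2]$. By analyticity it vanishes on the line $\operatorname{Re}a=1/2$, where it is a Fourier transform. Hence $q=0$ almost everywhere.

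Apply this to $q=uf$ on each half-line, with $u\in L^2(f)$. It follows that the $\psi_\lambda$ are dense in the mean-zero subspace of $L^2(f)$.

(a) Monotonicity is clear. Let $\mathcal S$ be the closure in $L^2(f)\times\mathbb R$ of the pairs $(\psi_\lambda,\lambda^{\rm T}\rho)$ with $\lambda$ satisfying (3). Extend the notation to all $a\in(0,1)$. The curve

$$a\mapsto\Big(\frac{\varphi_{(a,+)}}{\mu_{(a,+)}}-\frac{\varphi_{(a,-)}}{\mu_{(a,-)}},\ \rho_{(a,+)}-\rho_{(a,-)}\Big)$$

is real analytic and lies in $\mathcal S$ at the dyadic points of $[1/4,1/2]$. Every continuous linear functional that vanishes on $\mathcal S$ therefore vanishes on the curve, so the whole curve lies in $\mathcal S$. As $a\uparrow1$ it converges to $(\epsilon,1)/E\max(\epsilon,0)$, because $E\epsilon=0$. Hence $(\epsilon,1)\in\mathcal S$ and $V_J\le E\epsilon^2$.

(b) Taking the odd part of $\psi_\lambda$ preserves $\lambda^{\rm T}\rho$ and does not increase the variance. Odd $\psi_\lambda$ satisfy (3) automatically. So $V_J=V$ is the infimum over odd $\psi_\lambda$ with $\lambda^{\rm T}\rho=1$.

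If $I(f)<\infty$, integration by parts gives $\lambda^{\rm T}\rho=E\psi_\lambda S_0$, whence $V\ge1/I(f)>0$.

Conversely, let $V>0$. Then $\psi_\lambda\mapsto\lambda^{\rm T}\rho$ is a bounded functional on the odd $\psi_\lambda$. It is represented by an odd $S\in L^2(f)$ with $ES^2=1/V$. By Fubini's theorem, for dyadic $a\in[1/4,1/2]$,

$$\int_0^\infty y^{a-1}\Big\{f(y)-\int_y^\infty Sf\Big\}dy=0.$$

The expression in braces is bounded near zero, and $\int_y^\infty|S|f\le C/y$. Mellin uniqueness therefore gives $f(y)=\int_y^\infty Sf$ for almost every $y>0$. By symmetry, $f$ has an absolutely continuous version with $f'=-Sf$. Thus $I(f)=1/V$.

(c) Condition (E$_J$) permits differentiation of $\int\varphi_\nu f_{s,t}$, $\int f_{s,t}$ and $\int yf_{s,t}$ under the integral. For $1\le l\le J$ this gives $ES_0=ES_l=0$ and

$$E\psi_\lambda S_0=\lambda^{\rm T}\rho,\qquad E\psi_\lambda S_l=\sum_\nu\lambda_\nu a_\nu^l,\qquad E\epsilon S_0=1,\qquad E\epsilon S_l=0.$$

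The last two identities show that $S_0$ is not in the span of $S_1,\dots,S_J$. The constraints in (4) are finitely many continuous linear conditions. A dense subspace meets the affine set that they define in a dense subset. Hence

$$V_J=\min\{E\psi^2:E\psi=0,\ E\psi S_0=1,\ E\psi S_l=0\text{ for }1\le l\le J\},$$

which equals (2) by orthogonal projection. ∎

*Proof of Corollary 3.1.* The limit follows from Theorem 3.1 and a Taylor expansion of $m_h$. The variance of Zheng et al. (2013) has the same form, with $V_J$ replaced by $E\psi^2$. Here $\psi$ is a linear function plus a step function, normalised so that $\int f\,d\psi=1$. If $I(f)<\infty$, then $1=(E\psi S_0)^2\le I(f)E\psi^2$. In either case Proposition 3.1(b) gives $V_J\le E\psi^2$. ∎

*Proof of Theorem 3.2.* Let $c_1,\dots,c_J$ attain the minimum in (2), and put $S^*=S_0-\sum_lc_lS_l$, so that $ES^{*2}=1/V_J$. Fix a nonzero smooth function $\omega$ with compact support in $(-1,1)^d$, and write $\omega_h(x)=\omega((x-x_0)/h)$.

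*The priors.* For a small $\zeta>0$, divide $\mathcal W_0$ into new cubic cells $B$ of side $b\asymp n^{-(1+\zeta)/d}$. If $J\ge2$, put $r=b^{\gamma+\zeta}$ and choose $\zeta$ so small that $\delta/r^J\to0$. This is possible because $J\gamma<\theta$. If $J=1$, put $r=0$; the sums over $2\le l\le J$ below are then empty.

Let $\chi_B$ be smooth, supported in $B$, with values in $[0,1]$, and equal to one outside a boundary layer of width $b/\log n$. Take its derivatives of order $j$ to be $O((\log n/b)^j)$.

By invertibility of the Vandermonde matrix, there are numbers $\pi_{lj}$ with

$$\sum_{j=0}^J\pi_{lj}\,j^{l'}=1(l=l'),\qquad 0\le l,l'\le J.$$

Let $\omega_B$ be the value of $\omega_h$ at the centre of $B$. For $\tau\in\mathbb R$, draw independent variables $\xi_B\in\{0,\dots,J\}$ with

$$q_\tau(j):=P(\xi_B=j)=\frac1{J+1}-\tau\delta\omega_B\sum_{l=2}^Jl!\,c_lr^{-l}\pi_{lj}.$$

For fixed $\tau$ and large $n$ these are probabilities. Set

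$$m=m_0+\tau\delta\sigma_0(x_0)\omega_h,\qquad \log\sigma=\log\sigma_0-\tau\delta c_1\omega_h+r\sum_B\xi_B\chi_B .$$

Then $\|m-m_0\|_\beta\le C|\tau|$. Since $\gamma<\beta$,

$$\|\log(\sigma/\sigma_0)\|_\gamma\le C\{|\tau|\delta h^{-\gamma}+r(\log n/b)^\gamma\}\to0.$$

For any finite set of values of $\tau$, all these pairs therefore lie in $\mathcal U(L,\eta)$ once $L$ and $n$ are large. Let $P_{n,\tau}$ be the law of the sample after integrating out the $\xi_B$.

*The density in one cell.* Condition on the design, so that the cells are independent. Standardise the responses to $y_i=\{Y_i-m_0(X_i)\}/\sigma_0(X_i)$. For a cell with $k$ observations define

$$\Gamma(v,w)=\prod_{i=1}^kf_{vs_i,\ vt_i+w\chi_B(X_i)}(y_i),\qquad s_i=\frac{\sigma_0(x_0)\omega_h(X_i)}{\sigma_0(X_i)},\quad t_i=-c_1\omega_h(X_i).$$

The density of the cell is $p_\tau=\sum_jq_\tau(j)\Gamma(\tau\delta,rj)$.

Use the norm $\|q\|^2=\int q^2/f^{\otimes k}$. By (E$_J$), near the origin all derivatives of $\Gamma$ of order at most $J+1$ have a common envelope with norm at most $C^k$. Write

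$$p_\tau-p_0=\sum_jq_\tau(j)\{\Gamma(\tau\delta,rj)-\Gamma(0,rj)\}+\sum_j\{q_\tau(j)-q_0(j)\}\Gamma(0,rj).$$

Expand the first sum to first order at the origin. Expand the second to order $J$ in $w$, and use the definition of $\pi_{lj}$. For $J\ge2$ the remainder of the second expansion has norm at most $C^k\delta r^{-J}r^{J+1}$. We obtain

$$\Big\|p_\tau-p_0-\tau\delta\Big\{\partial_v\Gamma(0,0)-\omega_B\sum_{l=2}^Jc_l\partial_w^l\Gamma(0,0)\Big\}\Big\|\le C^k\delta(\delta+r). \tag{A6}$$

In particular, $\|p_\tau-p_0\|\le C^k\delta$ in every cell. The term $j=0$ also shows that

$$p_0\ge f^{\otimes k}/(J+1). \tag{A7}$$

Call a cell good if it contains exactly one observation and $\chi_B=1$ at that observation. In a good cell, (A6) becomes

$$\|p_\tau-p_0-\tau\delta\omega_BfS^*\|=o(\delta), \tag{A8}$$

uniformly over such cells.

*Local asymptotic normality.* Put $D_B=(p_\tau-p_0)/p_0$. Let $T_B=\delta\omega_BfS^*/p_0$ in good cells and $T_B=0$ in the others. Under $P_{n,0}$ and given the design, $D_B$ and $T_B$ are centred, and they are independent across cells.

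There are $O(h^d/b^d)$ cells. A cell contains $k$ observations with probability at most $(Cnb^d)^k/k!$, and $nb^d\to0$. It contains a single observation in the boundary layer with probability $O(nb^d/\log n)$. Combining these facts with (A6)–(A8) gives

$$E_0\sum_B(D_B-\tau T_B)^2\le C\delta^2nh^d\{o(1)+nb^d+1/\log n\}\to0. \tag{A9}$$

In all good cells $p_0$ is the same function, and it converges pointwise to $f$. By (A7) and dominated convergence, $\int f^2S^{*2}/p_0\to1/V_J$. All but a vanishing fraction of the observations in $\mathcal W_0$ lie in good cells. Thus the conditional variance of $\sum_BT_B$ converges in probability to

$$\mathcal I=g(x_0)V_J^{-1}\int\omega^2 .$$

By (A7), $|T_B|\le C\delta|S^*|$ and $T_B^2p_0\le C\delta^2S^{*2}f$. These bounds imply Lindeberg's condition. Hence $\sum T_B\xrightarrow{L}N(0,\mathcal I)$, $\sum T_B^2\xrightarrow{p}\mathcal I$ and $\max|T_B|\xrightarrow{p}0$. Together with (A9), this gives

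$$\log\frac{dP_{n,\tau}}{dP_{n,0}}=\sum_B\log(1+D_B)=\tau\sum_BT_B-\frac{\tau^2}2\mathcal I+o_p(1).$$

*The risk bound.* For a family with this expansion, the local asymptotic minimax theorem (van der Vaart and Wellner 1996, Theorem 3.11.5) gives the following. For any statistics $T_n'$ and any constant $\kappa$,

$$\sup_{\mathcal T\text{ finite}}\ \liminf_{n\to\infty}\ \max_{\tau\in\mathcal T}E_{n,\tau}\,\ell(T_n'-\kappa\tau)\ge E\ell\big(N(0,\kappa^2/\mathcal I)\big).$$

Here $m_h=(m_0)_h+\delta\kappa\tau$, with $\kappa=\sigma_0(x_0)\int K\omega$. Apply the theorem to $T_n'=\{T_n-(m_0)_h\}/\delta$. The risk under each mixture is at most the supremum over $\mathcal U(L,\eta)$.

Finally, let $\omega\to K$ in $L^2$. Then $\kappa^2/\mathcal I\to\sigma_0^2(x_0)V_J\int K^2/g(x_0)$, which completes the proof. ∎

*Proof of Corollary 3.2.* If $\gamma\le1$, then $(J+1)\gamma'>\theta$ by the definition of $J(\gamma)$. If $\gamma>1$ and $\theta<2$, then $J=1$ and $2\gamma'>\theta$. When $J\ge2$ we have $J\gamma<\theta$, because $\theta/\gamma$ is not an integer. So both theorems apply. The convergence in Theorem 3.1 is uniform on $\mathcal U(L,\eta)$, and on this set $|\log\{\sigma(x_0)/\sigma_0(x_0)\}|\le\eta$. Letting $\eta\to0$ gives the claim. ∎

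*Proof of Proposition 3.2.* The degree $k$ of $Q$ is even. The score $S_0=Q'$ has degree $k-1$. For $l\ge1$, $S_l$ is a polynomial of degree $lk$, with the same leading term as $(yQ')^l$.

Suppose that $V_J$ is constant from some $J_0$ onwards. Then the residual

$$S^*=S_0-\sum_{l\le J_0}c_lS_l=\sum_js_jy^j$$

has mean zero and is orthogonal to every $S_l$, $l\ge1$. This means that $\sum_jj^ls_jE\epsilon^j=0$ for all $l\ge0$. By invertibility of the Vandermonde matrix, $s_jE\epsilon^j=0$ for every $j$. Even moments are positive, so $S^*$ is an odd polynomial.

If some $c_l$ were nonzero, $S^*$ would have even degree. Hence $S^*=Q'$. Then $Q'$ is odd and $Q$ is even, a contradiction. ∎
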